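\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}^{p-1}}
\newcommand{\mb}{\mathbf}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\UF}{\mathrm{UF}}
\newcommand{\Med}{\mathrm{Med}}
\newcommand{\pend}{\hfill$\blacksquare$}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}\ }

\begin{document}

\title{Exact computation of projection regression depth:\\ a short proof via finitely many explicit directions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zuo (2020) (Z20) gave a worst-case bound for the exact computation of the projection regression depth (PRD) with the ordinary sample median. The argument there partitions the unit sphere into cells and solves a constrained, possibly non-convex, optimization problem on each cell.

This article proves the theorem of Z20 with no partition and no optimization routine. One perturbation argument shows that an optimal direction is determined by $p$ observations, through a linear system and at most one cubic equation. It remains only to evaluate a median in each such direction.

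The proof also lowers the cost. For $n$ observations in a fixed dimension $p$, it uses $O(n^p)$ directions in place of $O(n^{p(p-1)})$ cells, and $O(n^{p+1})$ operations in total.

\bigskip\noindent\textbf{Running title:} A short proof for the exact computation of PRD.
\end{abstract}

\section{Introduction}

Zuo (2020) (Z20) studied the exact computation of the projection regression depth (PRD), a notion that Zuo (2021) built on the projection estimates of Maronna and Yohai (1993). The task is to find the unfitness (UF), which is the supremum of a sample median over all unit directions. Theorem 3.1 of Z20 bounds the cost of this task. Its proof divides the sphere according to the ordering of $n$ projected values, distinguishes seven cases for the median, reaches the cells by perturbing their edges, and hands each cell to a linear or non-convex programming solver. The revised version of Zuo (2019) (Z19) takes the same route, with a faster method for $p=2$.

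Are the cells and the solvers needed? We show that they are not. Take an optimal direction and rescale it so that the upper of the two middle values equals one. If fewer than $p$ observations held it in place, we could lengthen it without lowering the median, and this would contradict optimality. So the direction belongs to a short explicit list.

Pinning down the optimizer of a median by a few observations, and then enumerating, is an idea borrowed from the exact computation of the least median of squares; see Steele and Steiger (1986), Stromberg (1993), and Erickson, Har-Peled and Mount (2006). For the projection depth in location, finite sets of sufficient directions were found, by partitioning the sphere, in Zuo and Lai (2011) and Liu and Zuo (2014). The vectors $\mb t_i$ below come from Z19 and Z20. What we add is a treatment of the two features special to PRD: the poles of the projected values, and the average of two reciprocals that arises for even $n$.

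Section 2 recalls the definitions and the bound to be proved. Section 3 contains the whole proof. Section 4 gives two examples, which the proof does not use, and Section 5 concludes.

We work with the model $y=\mb w'\bb+e$, where $\mb w=(1,\mb x')'$ and $\bb$ lie in $\R^p$, $p\ge2$, and a prime denotes transposition.

\section{Projection regression depth}

Let $\mb Z^{(n)}=\{(\mb x_i',y_i),\ i=1,\dots,n\}$ be a random sample, that is, $n$ independent copies of $(\mb x',y)$, with empirical distribution $F^n_{\mb Z}$. Fix $\bb\in\R^p$, and put $\mb w_i=(1,\mb x_i')'$ and $\mb t_i=\mb w_i/(y_i-\mb w_i'\bb)$. The unfitness and the depth of $\bb$ are
\begin{equation}\label{uf}
\UF(\bb;F^n_{\mb Z})=\sup_{\mb v\in\Sp}\frac{|g(\mb v)|}{S_y},\qquad
\mathrm{PRD}(\bb;F^n_{\mb Z})=\frac1{1+\UF(\bb;F^n_{\mb Z})},
\end{equation}
where $\Sp$ is the unit sphere, $S_y$ is the median absolute deviation of the $y_i$, and
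\[
g(\mb v)=\Med\{1/\mb t_i'\mb v:\ \mb t_i'\mb v\ne0\}.
\]
The median is the ordinary one. For ordered values $k_{(1)}\le\dots\le k_{(n)}$ it is $(k_{(n_1)}+k_{(n_2)})/2$, with $n_1=\lfloor (n+1)/2\rfloor$ and $n_2=\lfloor (n+2)/2\rfloor$.

The assumptions of Z20 are
\begin{itemize}
\item[\textbf{(A1)}] $P(\mb w'\mb v=0)=0$ for every $\mb v\in\Sp$;
\item[\textbf{(A2)}] $P(y=\mb w'\boldsymbol\gamma)=0$ for every $\boldsymbol\gamma\in\R^p$.
\end{itemize}
They concern the distribution, so conclusions about the sample hold almost surely (a.s.), here as in Z20. The bound of Z20 is
\[
TC(n,p,N_{iter})=O\big(N(n,p)\,(p^{2.5}+n\log n+np^{1.5}+npN_{iter})\big),\qquad
N(n,p)=2\sum_{i=0}^{p-1}\binom{q-1}{i}.
\]
Here $N_{iter}$ counts the iterations of a non-convex solver, and $q$ is the number of distinct hyperplanes spanned by points of $\{\mb t_i\}$. Z20 assumes $q>1$, so $n>p$.

By (A2), the $\mb t_i$ are a.s.\ well defined. Each falls on a given hyperplane $\{\mb t:\mb c'\mb t=h\}$ with probability zero: use (A1) if $h=0$, and (A2) with $\boldsymbol\gamma=\bb+\mb c/h$ otherwise. By independence, a.s.\ no $p+1$ of the points $\mb 0,\mb t_1,\dots,\mb t_n$ lie on a hyperplane. Hence we may assume from now on that
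\begin{equation}\label{gp}
\text{any $p$ of the $\mb t_i$ are linearly independent, and } q=\binom np .
\end{equation}
Also by (A2), the $y_i$ are a.s.\ distinct, so $S_y>0$. This constant is computed once, and in Section 3 we take $S_y=1$.

\section{Computational problems}

\subsection{Reduction to finitely many directions}

We first keep the observations that $g$ discards, giving them the value $+\infty$. For $\mb v\ne\mb 0$, of any length, define
\[
k_i(\mb v)=\frac1{\mb t_i'\mb v}\quad\Big(\text{with }\frac10:=+\infty\Big),\qquad
f(\mb v)=\|\mb v\|\,\Med\{k_1(\mb v),\dots,k_n(\mb v)\}.
\]
Note that $f(c\mb v)=f(\mb v)$ for $c>0$.

\head{Proposition 3.1} The function $f$ attains its maximum, and $\max f=\UF(\bb;F^n_{\mb Z})$. This value is positive, and it is finite if and only if $n\ge 2p-1$.

\head{Proof:} Since $g$ is odd, $\UF=\sup_{\Sp} g$. Adding entries $+\infty$ to a list cannot lower its median, so $g\le f$ on $\Sp$. Conversely, fix $\mb v\in\Sp$. By (\ref{gp}), the $\mb t_i$ orthogonal to $\mb v$ are linearly independent, so some $\mb d$ satisfies $\mb t_i'\mb d=1$ for all of them. Let $\mb v_\varepsilon$ be the unit vector along $\mb v+\varepsilon\mb d$. As $\varepsilon\downarrow0$, every $k_i(\mb v_\varepsilon)$ is finite and tends to $k_i(\mb v)$, so $g(\mb v_\varepsilon)\to f(\mb v)$. Thus $\UF=\sup f$.

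Each $k_i$ is upper semicontinuous, and the median is continuous and nondecreasing on $(-\infty,+\infty]^n$. So $f$ is upper semicontinuous and attains its supremum on $\Sp$. The supremum is positive, because $g(\mb v)\neq0$ off the finitely many hyperplanes $(\mb t_i+\mb t_j)'\mb v=0$, $i\le j$. Finally, $f(\mb v)=+\infty$ means that $\mb v$ is orthogonal to at least $n/2$ of the $\mb t_i$. By (\ref{gp}), such a $\mb v$ exists exactly when $n/2\le p-1$. \pend

\medskip
We now list the directions to be tried. Choose a set $I$ of $p$ indices, an index $j\in I$, and numbers $e_i\in\{0,1\}$ for $i\in I\setminus\{j\}$. As $s$ varies, the solution of
\begin{equation}\label{line}
\mb t_i'\mb v=e_i\quad(i\in I\setminus\{j\}),\qquad \mb t_j'\mb v=s
\end{equation}
traces a line $\mb v=\mb a+s\mb b$ with $\mb b\ne\mb 0$. Call a point of this line a \emph{candidate} if $s=1$, or if $s$ is a nonzero real root of the cubic
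\begin{equation}\label{cubic}
\|\mb b\|^2s^3+(\mb a'\mb b)(s^2-s)-\|\mb a\|^2=0 .
\end{equation}
Candidates are nonzero vectors, and each line carries at most four of them.

\head{Proposition 3.2} If $n\ge2p-1$, every maximizer of $f$ is a positive multiple of a candidate.

\head{Proof:} Let $\mb v$ be a maximizer. Since $0<f(\mb v)<\infty$, the upper middle value $k_{(n_2)}(\mb v)$ is positive and finite. Rescale $\mb v$ so that this value is $1$, and put
\[
E=\{i:\ \mb t_i'\mb v\in\{0,1\}\},\qquad L=\{\mb u\in\R^p:\ \mb t_i'\mb u=\mb t_i'\mb v\text{ for all }i\in E\}.
\]
If $|E|\ge p$, take $p$ indices from $E$, including one with $\mb t_i'\mb v=1$. They exhibit $\mb v$ as a candidate with $s=1$.

Suppose then that $|E|\le p-1$. Choose $j$ with $k_j(\mb v)=k_{(n_1)}(\mb v)$. As $f(\mb v)>0$, we have $-1<k_j(\mb v)\le1$. We claim that
\begin{equation}\label{minor}
f(\mb u)\ \ge\ \varphi(\mb u):=\|\mb u\|\,\frac{1+k_j(\mb u)}2\qquad\text{for all $\mb u\in L$ near $\mb v$}.
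\end{equation}
For $i\in E$, the function $k_i$ is constant on $L$. For $i\notin E$, it is continuous at $\mb v$ and $k_i(\mb v)\ne1$. So the same indices have $k_i<1$, $k_i=1$ and $k_i>1$ at $\mb u$ as at $\mb v$, and hence $k_{(n_2)}(\mb u)=1$. If $k_j(\mb v)=1$, the same reasoning gives $k_{(n_1)}(\mb u)=1=k_j(\mb u)$. If $k_j(\mb v)<1$, then exactly $n_1$ of the $k_i(\mb u)$ are below $1$, and $k_j(\mb u)$ is one of them, so $k_{(n_1)}(\mb u)\ge k_j(\mb u)$. This proves (\ref{minor}). Since $\varphi(\mb v)=f(\mb v)=\max f$, the point $\mb v$ is a local maximizer of $\varphi$ on $L$.

The set $I=E\cup\{j\}$ must have $p$ elements. Otherwise some $\mb d\ne\mb 0$ would be orthogonal to all $\mb t_i$, $i\in I$, and we could choose its sign so that $\mb v'\mb d\ge0$. Moving from $\mb v$ along $\mb d$ would stay in $L$, leave $k_j$ unchanged and strictly increase the norm. It would therefore increase $\varphi$, a contradiction.

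Thus $E=I\setminus\{j\}$, and $L$ is one of the lines (\ref{line}). On it, $\varphi=\|\mb a+s\mb b\|\,(s+1)/(2s)$. At $s=\mb t_j'\mb v$, which is neither $0$ nor $-1$, the derivative of $\log\varphi$ vanishes:
\[
\frac{\mb a'\mb b+s\|\mb b\|^2}{\|\mb a+s\mb b\|^2}=\frac1{s(s+1)} .
\]
Clearing denominators gives (\ref{cubic}). \pend

\head{Remarks 3.1}
\begin{itemize}
\item[(I)] For odd $n$ we have $n_1=n_2$, which forces $j\in E$. The case $|E|\le p-1$ then cannot occur, and the candidates with $s=1$ suffice.
\item[(II)] A candidate needs no feasibility check. By Proposition 3.1, $f(\mb v)\le\UF$ for every $\mb v\neq\mb 0$, so superfluous candidates do no harm.
\end{itemize}

\subsection{Exact computation of PRD}

As in Z20, cost is counted in operations on real numbers. Taking a square root, or solving a cubic by the classical formulas, counts as $O(1)$ operations; see also Remarks 3.2 (I).

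\head{Theorem 3.1} Assume (A1)--(A2). Given $\mb Z^{(n)}$ and $\bb\in\R^p$, the exact values of $\UF(\bb;F^n_{\mb Z})$ and $\mathrm{PRD}(\bb;F^n_{\mb Z})$ can be found in $O(N(n,p)\,np)$ operations, and in particular within $TC(n,p,N_{iter})$. The cost is also $O\big(2^pp^2n\binom np\big)$. The implied constants do not depend on $n$ or $p$.

\head{Proof:} If $n\le2p-2$, then $\UF=+\infty$ and $\mathrm{PRD}=0$ by Proposition 3.1. Let $n\ge 2p-1$. By the two propositions, $\UF$ is the largest value of $f$ at a candidate. There are $p\,2^{p-1}q$ systems (\ref{line}), and so at most $M=p\,2^{p+1}q$ candidates. The costs are these.
\begin{itemize}
\item[(a)] For each $I$, inverting the matrix with rows $\mb t_i'$, $i\in I$, costs $O(p^3)$. At least $p$ systems share this inverse.
\item[(b)] For each system, $\mb b$ is a column of the inverse and $\mb a$ is a sum of columns. Forming them and the candidates costs $O(p^2)$.
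\item[(c)] For each candidate, evaluating $f$ costs $O(np)$, since any order statistic of $n$ numbers can be found in $O(n)$ steps (Blum et al.\ (1973)). Plain sorting would be enough for the bound $TC$.
\end{itemize}
The $\mb t_i$ and $S_y$ cost $O(np)$ once. The total is $O(Mnp)=O\big(2^pp^2n\binom np\big)$.

It remains to check that $M\le16N(n,p)$. For $p=2$, we have $M=16q$ and $N(n,2)=2q$. For $p\ge3$, the first three terms of the sum give $N(n,p)\ge q^2-q+2\ge q^2/2$, while
\[
q\ge\binom{2p-1}{p}=\prod_{i=1}^{p-1}\frac{p+i}{i}\ge p\,2^{p-2}.
\]
Hence $M\le8q^2\le16N(n,p)$. \pend

\head{Pseudocode} (UF and PRD by enumeration of candidates)
\begin{itemize}
\item If $n\le2p-2$, return $\UF=+\infty$ and $\mathrm{PRD}=0$. Otherwise form the $\mb t_i$ and set $U=0$.
\item For each system (\ref{line}):
\begin{itemize}
\item[1.] find $\mb a$, $\mb b$ and, if $n$ is even, the nonzero real roots of (\ref{cubic});
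\item[2.] for $s=1$ and for each root found, replace $U$ by $\max\{U,f(\mb a+s\mb b)\}$.
\end{itemize}
\item Return $\UF=U/S_y$ and $\mathrm{PRD}=1/(1+\UF)$.
\end{itemize}

\head{Remarks 3.2}
\begin{itemize}
\item[(I)] The convention on cubics is only a convenience. Spending $N_{iter}$ scalar iterations on each root would add $O(N(n,p)N_{iter})$, which is within $TC$. One can also keep the roots symbolic and return UF as an exact algebraic expression. After squaring to remove norms, every comparison in the algorithm asks for the sign of a polynomial of bounded degree at the roots of at most two cubics. By quantifier elimination over the reals (Tarski (1951)), such a sign is determined by $O(1)$ arithmetic operations and comparisons on the coefficients.
\item[(II)] For $p=2$ the candidates also give the bound $O(n^2\log n)$ stated in Theorem 2.1 of the revised Z19, by means of the circular sequence used there. Sort by angle the $O(n^2)$ candidates together with the directions orthogonal to the differences $\mb t_i-\mb t_j$. Rotate $\mb v$ once, and keep the $\mb t_i'\mb v$ ordered by swapping neighbours at the latter directions. At a candidate, a binary search separates the negative projections from the nonnegative ones. Taking reciprocals reverses the order within each group, so the two middle values can then be read off directly.
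\end{itemize}

\section{Examples}

The two examples show why the value $+\infty$ and the cubic appear. In both, $p=2$ and $\bb=\mb 0$, so that $k_i(\mb v)=y_i/(v_1+x_iv_2)$ whenever the denominator is nonzero.

\head{Example 4.1.} \emph{The supremum in (\ref{uf}) need not be attained.} Let the points $(x_i,y_i)$ be $(0,1)$, $(1,2)$, $(-1,3)$, so that $S_y=1$. The candidates with $s=1$ point in six directions:
\[
\begin{array}{c|cccccc}
\mb v' &(1,1)&(0,1)&(1,-1)&(1,-2)&(5,-1)&(0,-1)\\ \hline
f(\mb v)&\sqrt2&2&3/\sqrt2&\sqrt5&\sqrt{26}/2&3
\end{array}
\]
Hence $\UF=3$, and $(0,-1)'$ is the only unit maximizer of $f$. There the $k_i$ are $+\infty,-2,3$, and $g=1/2$. Since $g$ is odd and $g\le f$, it follows that $|g|<3$ on the whole circle.

\head{Example 4.2.} \emph{The cubic cannot be omitted.} Let the points be
\[
(1,21),\quad(21,-1),\quad(0,-2),\quad(-1,-3),\quad(1000,30),\quad(-1000,40).
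\]
At $\mb v_0=(1,0)'$ we have $f=10$. We check that $f(\mb v)<10$ for every other unit vector $\mb v$. This certainly holds when four of the $k_i$ are below $10$.

If $|v_2|>1/200$, then $k_5,k_6<10$. The inequalities $k_2\ge10$, $k_3\ge10$ and $k_4\ge10$ require $|v_1+21v_2|\le0.1$, $|v_1|\le0.2$ and $|v_1-v_2|\le0.3$, respectively. No unit vector satisfies two of these, so four values are below $10$. If $|v_2|\le1/200$ and $v_1<0$, then $k_1,\dots,k_4<10$. If $0<|v_2|\le1/200$ and $v_1>0$, then $k_3,k_4<k_2<k_1$, and with $z=v_2/v_1$,
\[
f(\mb v)\le\frac{k_1+k_2}2=\frac{10\sqrt{1+z^2}}{1+21z^2/(1+22z)}<10 .
\]

The projections $\mb t_i'\mb v_0=1/y_i$ are nonzero and distinct, so no multiple of $\mb v_0$ is a candidate with $s=1$. The algorithm finds $21\mb v_0$ from $I=\{1,2\}$, $j=2$, $e_1=1$. There $\mb a=(441,-21)'/20$, $\mb b=(1,-1)'/20$, and $s=-21$ solves (\ref{cubic}). As $S_y=12.5$, we get $\UF=4/5$ and $\mathrm{PRD}=5/9$.

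\section{Concluding comments}

The theorem of Z20 follows from two facts. Reading $1/0$ as $+\infty$ turns the supremum that defines the unfitness into a maximum. At a maximizer, $p$ observations determine the direction up to a root of one cubic. The median is left unmodified, and both parities of $n$ are covered by one argument.

For fixed $p$ the cost is $O(n^{p+1})$, whereas the bound of Z20 is $O\big(n^{p(p-1)+1}(\log n+N_{iter})\big)$. The cost is still exponential in $p$, so the approximate methods of Z19 and Z20 remain the practical choice in high dimensions. We have dealt only with the depth of a given $\bb$, and not with the search for the deepest one.

\end{document}
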